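\documentclass[11pt]{article}
\usepackage[text={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mD}{\mathbf{\Delta}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\hL}{\widehat{\mathbf{L}}}
\newcommand{\hS}{\widehat{\mathbf{S}}}
\newcommand{\hV}{\widehat{\mathbf{V}}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\all}{\mathrm{all}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Deterministic Proof of the Estimation Error Bound for Co-Hub Multiview Graph Learning}
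\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks observed on the same nodes often have hubs in common, and this can be exploited when they are learned from data. Banerjee, Alwardat, Maiti and Aviyente proposed such an estimator and bounded the error of its graph Laplacians with high probability. Their proof combines covariance concentration, a second-order expansion of the objective and estimates for the penalties. In this paper, we prove the same bound in a few lines by looking at one row of a Laplacian. The proof is deterministic, needs no sub-Gaussian assumption, removes three of the four terms in the bound and improves the constant in the fourth. The original statement also places the view-specific and hub components inside the error matrix, although its proof controls only the Laplacians. We show that this enlarged statement is false in general, and that it holds with the original bound whenever the true components do not cancel each other.
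\end{abstract}

\section{Introduction}
Many datasets consist of several groups of signals recorded on one set of nodes, such as brain recordings from different subjects. Each group, or view, has its own graph, and multiview graph learning estimates these graphs together. The co-hub node based method (CH-MVGL) of Banerjee et al.\ \cite{banerjee} writes each Laplacian as a view-specific part plus a shared part carried by a few hub nodes.

The main guarantee for this method is the estimation error bound in \cite[Theorem 5.3]{banerjee}. Its proof compares the objective at the estimate and at the truth, expands it to second order, and bounds the Hessian, the gradient and two penalties. It then applies a concentration inequality for sample covariance matrices, takes a union bound over the views and solves a quadratic inequality.

In this paper, we show that none of these steps is needed. The theorem assumes that all true and estimated degrees are at most some number $M$. Corresponding rows of two Laplacians with this property are within distance $\sqrt2M$ of each other. For $K$ views on $n$ nodes, the error is therefore at most $M\sqrt{2nK}$. By the definition of its constants, one term of the claimed bound is already at least $2M\sqrt{nK}$.

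Our contributions are as follows:
\begin{itemize}
\item A short proof of the bound on the Laplacians. It covers all sample sizes and all positive regularization parameters, holds for every sample, and uses no outside result (Theorem \ref{th:main}). The whole proof is Appendix \ref{app:main}.
\item A correction for the remaining blocks. The error matrix is defined in two different ways in \cite{banerjee}. Under the larger definition, we give a counterexample to the stated bound and prove a corrected version (Theorem \ref{th:all}).
\item An extension to signed edge weights. The bound on the Laplacians also holds for the constraint set used by the algorithm of \cite{banerjee}, which differs from the one in their theorem (Theorem \ref{th:signed}).
\end{itemize}
The last two results are supplements and are not used in the first.

\section{Related Work}
Dong et al.\ \cite{dong} learn a Laplacian by making the observed signals smooth on it. Kalofolias \cite{kalofolias} introduced the logarithmic degree penalty and described how the solution scales with the parameters. The representation of shared hubs as $\mV+\mV^\top$, with a penalty on the columns of $\mV$, comes from the work of Mohan et al.\ \cite{mohan} on Gaussian graphical models. The estimator, assumptions and constants studied here are those of \cite{banerjee}.

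Error bounds for other joint graph estimators appear in \cite{yuan,zhang}. The bound of Zhang and Wang \cite{zhang} also has a term that measures the gradient of the regularizer at the true graphs. The argument of \cite{banerjee} follows the usual pattern for regularized estimators \cite{negahban} and takes its concentration inequality from \cite{vershynin}. It is the only earlier proof of their theorem that we know.

Closest in spirit to our approach is the result of Kalofolias and Perraudin \cite{perraudin} that, in the single-view model, the learned edge weights have an upper bound independent of the data. Our row estimate is an elementary use of $\|\cdot\|_2\le\|\cdot\|_1$. What is new is the observation that it implies the theorem of \cite{banerjee}. The two supplements use standard optimality arguments, both derived in full below: the stationarity condition for a group penalty, as in the latent group lasso \cite{obozinski}, and rescaling of a minimizer, in the spirit of \cite{kalofolias}.

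\section{Background}
\subsection{Notations}
We write $\langle\mA,\mB\rangle=\sum_{i,j}A_{ij}B_{ij}$ and $\|\mA\|_F^2=\langle\mA,\mA\rangle$. The $j$th column of $\mA$ is $\mA_{\cdot j}$, and $\|\mA\|_{2,1}=\sum_j\|\mA_{\cdot j}\|_2$. The diagonal part of a square matrix is $\mI\odot\mA$, and its off-diagonal part is $\mA_\off=\mA-\mI\odot\mA$. The average of a family $\mA^1,\dots,\mA^K$ is $\mA^\av$. The standard basis vectors are $\ve_1,\dots,\ve_n$.

\subsection{Graph Laplacians}
The Laplacians of undirected weighted graphs on $n\ge2$ nodes form the convex cone
\[
\mathbb L=\{\mL\in\mathbb R^{n\times n}:\ \mL\succeq\mathbf 0,\ \ L_{ij}=L_{ji}\le0\ \ (i\ne j),\ \ \mL\mathbf 1=\mathbf 0\}.
\]
For $\mL\in\mathbb L$, the degree of node $i$ is $L_{ii}=\sum_{j\ne i}|L_{ij}|$.

\section{The Co-Hub Model (CH-MVGL)}
Each view $k\in\{1,\dots,K\}$ provides $d$ signals, which are the columns of $\mX^k\in\mathbb R^{n\times d}$. Given $\gamma_{1d},\gamma_{2d},\gamma_{3d},\gamma_{4d}>0$, the estimate $(\hL^k,\hS^k,\hV)$ of \cite[Section 5.3]{banerjee} is any minimizer of
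\begin{equation}\label{eq:obj}
\sum_{k=1}^K\Big[\frac1d\tr\big({\mX^k}^\top\mL^k\mX^k\big)+\gamma_{1d}\|\mL^k_\off\|_F^2-\gamma_{2d}\sum_{i=1}^n\log L^k_{ii}+\gamma_{4d}\|\mS^k\|_F^2\Big]+\gamma_{3d}\|\mV\|_{2,1}
\end{equation}
over $n\times n$ matrices satisfying
\begin{equation}\label{eq:con}
\mL^k\in\mathbb L,\qquad \mL^k=\mS^k+\mV+\mV^\top,\qquad k=1,\dots,K.
\end{equation}
The true parameters $(\mL^{k*},\mS^{k*},\mV^*)$ also satisfy \eqref{eq:con}. The number $h$ of nonzero columns of $\mV^*$ is the number of co-hub nodes.

\section{Theoretical Analysis}
\subsection{Estimation Error Bound}
The assumptions of \cite{banerjee} are the following.
\begin{itemize}
\item[(A1)] (\textit{Sub-Gaussian signals}) The columns of $\mX^k$ are i.i.d., centered and sub-Gaussian, with covariance $\mathbf\Sigma^{k*}$.
\item[(A2)] (\textit{Positive degrees}) $L^{k*}_{ii}>0$ and $\widehat L^k_{ii}>0$ for all $i$ and $k$.
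\item[(A3)] (\textit{Bounded degrees}) There are $M_k<\infty$ with $L^{k*}_{ii}\le M_k$ and $\widehat L^k_{ii}\le M_k$ for all $i$ and $k$.
\end{itemize}
In \cite{banerjee}, (A2) and (A3) are imposed on the whole segment from $\mL^{k*}$ to $\hL^k$. This is equivalent, since the degrees are affine along the segment. Put $M=\max_kM_k$. The constants of \cite{banerjee} are
\begin{gather*}
\mu=\min\Big\{2\gamma_{1d},\frac{\gamma_{2d}}{M^2}\Big\},\qquad C_{S^*}=\sum_{k=1}^K\|\mS^{k*}\|_F^2,\qquad C'=\max_kC_k,\\
C_k=\|\mathbf\Sigma^{k*}\|_F+2\gamma_{1d}\|\mL^{k*}_\off\|_F+\gamma_{2d}\big\|(\mI\odot\mL^{k*})^{-1}\big\|_F,
\end{gather*}
together with a constant $\widetilde C\ge0$ determined by the sub-Gaussian norms. Their theorem asserts that, under (A1)--(A3), the error is at most
\begin{equation}\label{eq:B}
\mathcal B=\frac{2Kn}{\mu\sqrt d}\,\widetilde C+\frac2\mu\left(C'\sqrt K+\gamma_{3d}\sqrt h+\sqrt{\frac{\mu\gamma_{4d}C_{S^*}}2}\right)
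\end{equation}
with probability at least $1-2Ke^{-ca^2n}$. Here $c>0$ depends on the sub-Gaussian norms and $a\ge\sqrt{\log(2K)/(cn)}$. As in their proof \cite[Appendix 7.4]{banerjee}, we measure the error by
\[
\|\mD\|_F^2=\sum_{k=1}^K\|\hL^k-\mL^{k*}\|_F^2.
\]
The version that includes the other blocks is treated in Section \ref{sec:all}.

\begin{theorem}\label{th:main}
For every sample for which (A2) and (A3) hold,
\begin{equation}\label{eq:main}
\|\mD\|_F\ \le\ M\sqrt{2nK}\ \le\ \frac{\sqrt2}{\mu}\,C'\sqrt K\ \le\ \mathcal B.
\end{equation}
In particular, under (A1)--(A3), $\|\mD\|_F\le\mathcal B$ with probability one.
\end{theorem}

Assumption (A1) serves only to define $\widetilde C$ and $\mathbf\Sigma^{k*}$, and the numbers $M_k$ may be either fixed or dependent on the sample. The theorem also shows how $\mathcal B$ should be interpreted. Inequality \eqref{eq:main} holds for any Laplacians with degrees in $(0,M]$, whether or not they were fitted to the data. Thus $\mathcal B$ does not by itself demonstrate a gain from more samples or from shared hubs. Among all such Laplacians the first inequality is sharp: for even $n\ge4$, two edge-disjoint perfect matchings with weights $M$ attain it. The proof is given in Appendix \ref{app:main}.

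\subsection{Error of the Co-hub Decomposition}\label{sec:all}
The statement of \cite[Theorem 5.3]{banerjee} uses block diagonal matrices that contain all $2K+1$ unknowns. Read literally, it concerns
\[
\|\mD_\all\|_F^2=\|\mD\|_F^2+\sum_{k=1}^K\|\hS^k-\mS^{k*}\|_F^2+\|\hV-\mV^*\|_F^2.
\]
The proof there uses one symbol for both errors, but its curvature estimate controls only $\mD$. The distinction matters because (A1)--(A3) allow the true components to have arbitrarily large entries that cancel in \eqref{eq:con}.

\begin{definition}[Cancellation-Free Decomposition]
Let $\mathbb K$ be the cone of $n\times n$ matrices with nonnegative diagonal entries and nonpositive off-diagonal entries. A decomposition \eqref{eq:con} is \emph{cancellation-free} if $\mS^\av\in\mathbb K$ and $\mV\in\mathbb K$.
\end{definition}

This holds whenever each edge weight and each degree is divided into nonnegative shares among $\mS^k$, $\mV$ and $\mV^\top$. Let $\delta$ be the Frobenius distance from $(\mS^{1*},\dots,\mS^{K*},\mV^*)$ to the set of cancellation-free decompositions of the true Laplacians. This set is closed, and it contains $(\mL^{1*},\dots,\mL^{K*},\mathbf 0)$.

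\begin{theorem}\label{th:all}
The following statements hold.
\begin{itemize}
\item[1.] Every minimizer of \eqref{eq:obj} subject to \eqref{eq:con} is cancellation-free.
\item[2.] For every sample for which (A2) and (A3) hold,
\[
\|\mD_\all\|_F\le\frac2\mu\,C'\sqrt K+\delta.
\]
In particular, $\|\mD_\all\|_F\le\mathcal B$ if the true decomposition is cancellation-free.
\item[3.] There are models satisfying (A1)--(A3) in which $\|\mD_\all\|_F>\mathcal B$ for every sample.
\end{itemize}
\end{theorem}

By part 3, the literal statement is false without a condition on the true decomposition. By part 1, our condition excludes only decompositions that the method cannot recover: since $\mathbb K$ is closed, each excluded decomposition lies at a positive distance from the set of all possible estimates. The proof is given in Appendix \ref{app:all}.

\subsection{Signed Edge Weights}
The algorithm of \cite{banerjee} is derived for their problem (4.1), which drops the sign constraint on $\mL^k$ and adds $\mS^k\succeq\mathbf 0$ and $\mS^k\mathbf 1=\mathbf 0$. The next result covers this variant.

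\begin{theorem}\label{th:signed}
Replace \eqref{eq:con} by any feasible set that is closed under multiplication by positive scalars and on which every $\mL^k$ is positive semidefinite. If a minimizer of \eqref{eq:obj} satisfies (A2) and (A3), then $\|\mD\|_F\le\sqrt2\,C'\sqrt K/\mu\le\mathcal B$.
\end{theorem}

Here the off-diagonal entries are controlled by comparing the minimizer with its own multiples. The proof is given in Appendix \ref{app:signed}.

\section{Conclusions}
In this paper, we derived the CH-MVGL bound on the Laplacians from the assumed bound on the degrees alone. The resulting inequality is stronger than the original and holds for every sample. We also showed that the bound fails in general when the view-specific and hub components are included, and that it holds for them in the absence of cancellation. A guarantee that reflects the benefit of shared hubs would have to improve on $M\sqrt{2nK}$, and would need an assumption linking the distribution of the signals to the true graphs. We leave this for future work.

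\section{Appendix}
\subsection{Proof of the Estimation Error Bound}\label{app:main}
\begin{proof}[Proof of Theorem \ref{th:main}]
Fix a view $k$ and a node $i$, and let $p=\widehat L^k_{ii}$ and $q=L^{k*}_{ii}$, so that $p,q\in(0,M]$. The edge weights $x_j=-\widehat L^k_{ij}$ and $y_j=-L^{k*}_{ij}$, for $j\ne i$, are nonnegative and sum to $p$ and $q$ respectively. Hence $\sum_j(x_j-y_j)^2\le\sum_jx_j^2+\sum_jy_j^2\le p^2+q^2$. The squared norm of row $i$ of $\hL^k-\mL^{k*}$ is therefore at most
\[
(p-q)^2+p^2+q^2=2(p^2+q^2-pq)\le2\max\{p,q\}^2\le2M^2.
\]
Summing over the $nK$ rows gives $\|\mD\|_F\le M\sqrt{2nK}$. Since $L^{k*}_{ii}\le M$ and $\gamma_{2d}\ge\mu M^2$,
\[
C'\ \ge\ \gamma_{2d}\big\|(\mI\odot\mL^{k*})^{-1}\big\|_F\ \ge\ \frac{\gamma_{2d}\sqrt n}{M}\ \ge\ \mu M\sqrt n,
\]
which is the second inequality in \eqref{eq:main}. The third holds because $2C'\sqrt K/\mu$ is one of the four nonnegative terms of $\mathcal B$.
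\end{proof}

\subsection{Proof for Signed Edge Weights}\label{app:signed}
Put $\rho=\gamma_{2d}/(\mu M)$, so that $\rho\ge M$. Keeping the last two terms of $C_k$ and using $2\gamma_{1d}\ge\mu$, we have
\begin{equation}\label{eq:Ck}
C'/\mu\ \ge\ \rho\sqrt n+\|\mL^{k*}_\off\|_F\qquad\text{for every }k.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:signed}]
Multiply all blocks of the minimizer by $t>0$. Up to a constant, the objective becomes $\alpha t+\beta t^2-\gamma_{2d}nK\log t$, where $\alpha\ge0$ and $\beta\ge\gamma_{1d}\sum_k\|\hL^k_\off\|_F^2$. Its derivative vanishes at $t=1$, so $2\beta\le\gamma_{2d}nK$ and
\begin{equation}\label{eq:scale}
\sum_{k=1}^K\|\hL^k_\off\|_F^2\le nK\,\frac{\gamma_{2d}}{2\gamma_{1d}}.
\end{equation}
Now $\gamma_{2d}/(2\gamma_{1d})\le\gamma_{2d}/\mu=\rho M\le\rho^2$, and $|\widehat L^k_{ii}-L^{k*}_{ii}|\le M\le\rho$. Thus $\sum_k\|\hL^k-\mI\odot\mL^{k*}\|_F^2\le2nK\rho^2$. By the triangle inequality and \eqref{eq:Ck},
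\[
\|\mD\|_F\le\rho\sqrt{2nK}+\sqrt K\max_k\|\mL^{k*}_\off\|_F\le\sqrt{2K}\,C'/\mu.\qedhere
\]
\end{proof}

\subsection{Proof for the Co-hub Decomposition}\label{app:all}
\begin{proof}[Proof of Theorem \ref{th:all}]
\emph{Part 1.} With the $\hL^k$ held fixed, $\hV$ is an unconstrained minimizer of
\[
\gamma_{4d}\sum_k\|\hL^k-\mV-\mV^\top\|_F^2+\gamma_{3d}\|\mV\|_{2,1}.
\]
The gradient of the first term at $\hV$ is the symmetric matrix $-4K\gamma_{4d}\hS^\av$. Setting the derivative with respect to a nonzero column $j$ equal to zero gives
\[
\widehat V_{ij}=r_j\widehat S^\av_{ij},\qquad r_j=4K\gamma_{4d}\|\hV_{\cdot j}\|_2/\gamma_{3d}\ge0.
\]
This identity is trivially true for zero columns as well. Hence $\widehat L^\av_{ij}=(1+r_i+r_j)\widehat S^\av_{ij}$ for all $i,j$. Since $\hL^\av\in\mathbb K$, we get $\hS^\av\in\mathbb K$ and then $\hV\in\mathbb K$.

\emph{Part 2.} The constants $C'$ and $\mu$ do not depend on how the true Laplacians are decomposed. By the triangle inequality, we may therefore assume $\delta=0$. Any two matrices in $\mathbb K$ have a nonnegative inner product, so a cancellation-free decomposition satisfies
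\begin{equation}\label{eq:parts}
\|\mS^\av\|_F^2+\|\mV\|_F^2\le\|\mS^\av+\mV+\mV^\top\|_F^2=\|\mL^\av\|_F^2.
\end{equation}
For the same reason, $\|\mA-\mB\|_F^2\le\|\mA\|_F^2+\|\mB\|_F^2$ on $\mathbb K$. Applying \eqref{eq:parts} to the estimate and to the truth, we obtain
\begin{equation}\label{eq:avg}
\|\hS^\av-\mS^{\av*}\|_F^2+\|\hV-\mV^*\|_F^2\le\|\hL^\av\|_F^2+\|\mL^{\av*}\|_F^2.
\end{equation}
The families $\hS^k-\mS^{k*}$ and $\hL^k-\mL^{k*}$ differ by a matrix independent of $k$. They have the same deviations from their averages, so
\[
\sum_k\|\hS^k-\mS^{k*}\|_F^2-K\|\hS^\av-\mS^{\av*}\|_F^2=\|\mD\|_F^2-K\|\hL^\av-\mL^{\av*}\|_F^2.
\]
Adding $K$ times \eqref{eq:avg} to this identity and using $K\ge1$ gives
\begin{equation}\label{eq:all}
\|\mD_\all\|_F^2\le2\sum_{k=1}^K\Big(\|\hL^k-\mL^{k*}\|_F^2+\langle\hL^\av,\mL^{k*}\rangle\Big).
\end{equation}
Fix $k$ and $i$. Let $p,q$ be as in Appendix \ref{app:main}, and let $w_i$ be the Euclidean norm of row $i$ of $\mL^{k*}_\off$. As $\hL^\av$ is a Laplacian with degrees at most $M$, each row of $\hL^\av_\off$ has Euclidean norm at most $M$. Row $i$ thus contributes at most
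\[
\big[(p-q)^2+p^2+Mq\big]+w_i^2+Mw_i\ \le\ 2M^2+w_i^2+Mw_i\ \le\ 2(M+w_i)^2
\]
to the $k$th summand of \eqref{eq:all}. The first inequality holds because the bracket is convex in $(p,q)$ and is at most $2M^2$ at the four corners of $[0,M]^2$. By the triangle inequality and \eqref{eq:Ck},
\[
\sum_{i=1}^n(M+w_i)^2\le\big(M\sqrt n+\|\mL^{k*}_\off\|_F\big)^2\le(C'/\mu)^2.
\]
Therefore $\|\mD_\all\|_F^2\le4K(C'/\mu)^2$.

\emph{Part 3.} Take Gaussian signals and any true model with positive degrees in which nodes $1$ and $2$ are co-hubs. The logarithmic penalty keeps the estimated degrees positive. Inequality \eqref{eq:scale}, whose derivation uses only optimality, gives
\[
\widehat L^k_{ii}\le\sqrt n\,\|\hL^k_\off\|_F\le n\sqrt{K\gamma_{2d}/(2\gamma_{1d})}.
\]
So (A1)--(A3) hold with a number $M$ that depends on neither the sample nor $\gamma_{4d}$. By part 1 and \eqref{eq:parts}, $\hV$ is bounded uniformly over samples, and hence so is each $\hS^k$.

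Now add $t(\ve_1\ve_2^\top-\ve_2\ve_1^\top)$ to $\mV^*$. This preserves \eqref{eq:con} and leaves $\mL^{k*}$, $\mS^{k*}$, the signals and the estimate unchanged. For large $t$ it also leaves $h$, and hence $\mathcal B$, unchanged. But $\|\hV-\mV^*\|_F\to\infty$ uniformly over samples as $t\to\infty$, which proves the claim.
\end{proof}

Omitting the block $\mV$ from $\mD_\all$ would not remove the obstruction. In the model above, choose $2\gamma_{4d}<\mu$ and put $\mathbf E=(\ve_1-\ve_2)(\ve_1-\ve_2)^\top$. Add $2t\mathbf E$ to every $\mS^{k*}$ and subtract $t\mathbf E$ from $\mV^*$. As $t\to\infty$, the error in the blocks $\mS^k$ is $\sqrt{C_{S^*}}+\mathcal O(1)$, which eventually exceeds $\mathcal B=\sqrt{2\gamma_{4d}/\mu}\,\sqrt{C_{S^*}}+\mathcal O(1)$.

\end{document}
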